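# Multi-Rate Control over AWGN Channels with a Prescribed Effective Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a link that offers a fixed number $K\ge2$ of additive white Gaussian noise (AWGN) channel uses per sample of a control loop, and ask which additive noise channels can be built from these uses exactly and without delay. If the effective noise must be Gaussian, nothing beats repetition. More generally, let its density be proportional to $e^{-\psi(|z|)}$, with a finite third moment, where $\psi$ increases continuously from zero and $\psi(z)/z^2$ is nonincreasing. Allowing a shared dither, we determine the signal-to-noise ratio (SNR) required at high resolution, up to constants that depend on $K$ and $\psi$. The answer is a single integral of $\sqrt\psi$. For example, two channel uses yield an exact Laplace channel with a signal-to-distortion ratio of order $\mathrm{SNR}^2/\ln^4\mathrm{SNR}$, and this order is optimal. For a scalar linear-quadratic Gaussian (LQG) loop whose observer knows the past controls, the same integral determines, up to constants, the SNR needed to meet a cost target together with a high-resolution tail target. The lower bound covers all causal schemes.

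## I. Introduction

When a control loop is closed over a fast link, each plant sample can be spread over $K$ channel uses. Repeating the sample gives a signal-to-distortion ratio (SDR) of $K\,\mathrm{SNR}$, whereas Shannon's bound is $(1+\mathrm{SNR})^K-1$. Khina, Pettersson, Kostina and Hassibi [1] recover part of this gap by joint source–channel coding (JSCC) with the nonlinear maps of Shannon and Kotel'nikov [2], [3]. Linear time-invariant codes cannot exploit the additional dimensions [4].

The controller of [1] treats the map, the channel and the decoder together as one additive channel. The authors remark that its effective noise need not be Gaussian, and that for their bounded-distortion scheme this does not affect the quadratic cost. The noise law does, however, determine how often the state makes a large excursion. We therefore ask: *can the law of the effective noise be chosen, and how much power does each choice cost?*

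For mean square error alone, the order is known. Taherzadeh and Khandani [5, Thm. 8] attain an SDR of order $\mathrm{SNR}^K$ for a uniform source, by interleaving its digits and inserting guard gaps. Large estimation errors have been studied through exponents in the transmission time [6], and moments of the state through anytime reliability [7]. Prescribed error laws can be produced over a noiseless link by randomized quantization [8], and the conversion of one noisy channel into another has been studied for finite alphabets [9], [10]. To our knowledge, neither exact synthesis from $K$ AWGN uses nor the power cost of a whole tail profile has been determined.

For noise densities proportional to $e^{-|z|^\gamma}$, fixed $K\ge2$ and a shared dither, we obtain the following as $\mathrm{SNR}\to\infty$.

| Shape of the effective noise | Best SDR |
|---|---|
| $0<\gamma<2/K$ | $\Theta(\mathrm{SNR}^K)$ |
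| $\gamma=2/K$ | $\Theta(\mathrm{SNR}^K/\ln^{2K}\mathrm{SNR})$ |
| $2/K<\gamma<2$ | $\Theta(\mathrm{SNR}^{2/\gamma})$ |
| $\gamma=2$ | exactly $K\,\mathrm{SNR}$ |

Our constellation is that of [5] with general gaps. The two main new steps are a transmitter that cancels the effect of decoding errors on the output law, and a packing inequality showing that the gaps must be paid for at every scale. The qualitative obstruction behind the second step is classical: Besicovitch and Schoenberg [11] showed that a function with Hölder exponent two on a plane arc is constant. We need a sharp quantitative statement for finite sets.

## II. Problem Setup

We use the model of [1]. The plant and the measurement are
$$x_{t+1}=\alpha x_t+w_t+u_t,\qquad y_t=x_t+v_t,\qquad t\ge0,$$
where $\alpha>1$, and $w_t,v_t$ are independent white Gaussian noises of variances $W>0$ and $V\ge0$. At each sample the observer transmits $a_t\in\mathbb R^K$, and the controller receives
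$$b_t=a_t+n_t,\qquad n_t\sim\mathcal N(0,I_K)\text{ i.i.d.},\qquad \mathbb E\|a_t\|^2\le K\,\mathrm{SNR}.\tag{1}$$
The observer knows the past controls. There is no feedback within a block of $K$ uses. Throughout, $K\ge2$.

We start the observer's Kalman filter in steady state, so $x_0\sim\mathcal N(0,P)$, where $P$ is the stationary prediction variance. Its estimate obeys
$$\hat x_t=\alpha\hat x_{t-1}+u_{t-1}+\xi_t,\qquad \hat x_{-1}=u_{-1}=0.$$
The innovations $\xi_t$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma=P^2/(P+V)$, and do not depend on the policy.

For the stage cost $Qx_t^2+Ru_t^2$, with $Q>0$ and $R\ge0$, let $S$ be the positive solution of the control Riccati equation and let $L=\alpha S/(S+R)$. Define the *control error* $e_t$ by
$$u_t=-L(\hat x_t-e_t).$$
When $\mathbb Ee_t^2$ is bounded, the usual completion of squares shows that the average cost exceeds that of a co-located controller by $Q+(\alpha^2-1)S$ times the time average of $\mathbb Ee_t^2$. We wish to control both this mean square and the tail of $e_t$.

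A *gauge* is a continuous increasing bijection $g$ of $[0,\infty)$ for which $g(z)/z$ is nonincreasing. Its square $\psi=g^2$ is a *profile*. A gauge is subadditive and satisfies $g(\lambda z)\le\lambda g(z)$ for $\lambda\ge1$. Our results are stated in terms of
$$\boxed{\ \Phi_g(M)=M^{1/K}\int_1^M\frac{g(z)}{z^{1+1/K}}\,dz,\qquad M\ge2.\ }\tag{2}$$
This function is increasing. For $\lambda\ge1$ and integers $l\ge0$,
$$\Phi_g(M)\ge\tfrac12g(1)M^{1/K},\qquad \Phi_g(\lambda M)\le5\lambda\,\Phi_g(M),\tag{3}$$
$$\tfrac12\Phi_g(2^{l+1})\le\sum_{k=0}^l2^{(l-k)/K}g(2^k)\le2\,\Phi_g(2^{l+1}).\tag{4}$$
The first bound comes from integrating over $[1,2]$. Integrating over $[M/2,M]$ gives $g(M)\le2\Phi_g(M)$, and $g(z)\le zg(M)/M$ for $z\ge M$ gives $\Phi_g(\lambda M)\le\lambda^{1/K}\Phi_g(M)+2\lambda g(M)$. This proves (3). Splitting the integral into dyadic intervals proves (4).

Positive constants $c,C,M_0$, and those implied by $\asymp$, depend only on $K$ and $\psi$. Constants $c_K,C_K$ depend only on $K$.

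## III. Low-Delay Synthesis of an Additive Channel

We first consider one sample $s$. A *code* is a pair of measurable maps
$$a=\mathcal E(s,\Omega),\qquad \hat s=\mathcal D(a+n,\Omega),$$
where $s,n,\Omega$ are independent and $\Omega$ collects all shared and private randomness. The power constraint in (1) is imposed for $s\sim\mathcal N(0,1)$.

Let $Z$ have density $q(z)=q(0)e^{-\psi(|z|)}$. A code *synthesizes $q$ at resolution $M$* if, for every real input $s$, the error $\hat s-s$ has exactly the law of $Z/M$. Its SDR is then $M^2/\mathbb EZ^2$. Write $\mathrm{SNR}_q(M)$ for the infimum of the SNRs at which such a code exists.

The Gaussian case is elementary.

**Proposition 1.** *A code that synthesizes Gaussian noise has $\mathrm{SDR}\le K\,\mathrm{SNR}$. Repetition attains equality.*

*Proof.* Data processing for relative entropy gives, for all inputs $s,s'$,
$$\tfrac12\mathrm{SDR}\,(s-s')^2\le\tfrac12\mathbb E\|\mathcal E(s,\Omega)-\mathcal E(s',\Omega)\|^2.$$
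Average over independent standard Gaussian $s,s'$. The left side becomes $\mathrm{SDR}$, and the right side becomes $\mathbb E\|a\|^2-\mathbb E\|\mathbb E[a\mid\Omega]\|^2\le K\,\mathrm{SNR}$. Repetition followed by averaging has Gaussian error of variance $1/(K\,\mathrm{SNR})$. ∎

### A. Constellations

Call a family of points $a(i)\in\mathbb R^K$, indexed by consecutive integers, *$g$-separated* if $\|a(i)-a(j)\|\ge g(|i-j|)$ for all $i,j$.

**Lemma 1.** *For every gauge $g$ there is a $g$-separated map $a:\mathbb Z\to[0,\infty)^K$ such that, for all $i$ and all $M\ge2$,*
$$\|a(i)\|\le C_K\Phi_g(M)(1+|i|/M).$$

*Proof.* Every integer has a unique finite expansion $i=\sum_{p\ge0}\epsilon_p(-2)^p$ with $\epsilon_p\in\{0,1\}$. Group the digits in $K$-tuples and set
$$a(i)=\sum_{k\ge0}\ell_k\,(\epsilon_{Kk},\dots,\epsilon_{Kk+K-1}),\qquad \ell_k=\sum_{j<k}\ell_j+g(2^{K(k+1)}).$$
If $k$ is the highest group in which two integers differ, their distance is below $2^{K(k+1)}$. Their images differ in some coordinate by at least $\ell_k-\sum_{j<k}\ell_j=g(2^{K(k+1)})$. This proves separation.

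We have $a(0)=0$. If $k$ is the highest nonzero group of $i$, then $|i|\ge2^{Kk}/3$, and (4) gives
$$\|a(i)\|_\infty\le\sum_{j\le k}\ell_j=\sum_{j\le k}2^{k-j}g(2^{K(j+1)})\le2^{K+1}\Phi_g(2^{Kk+1})\le2^{K+1}\Phi_g(6|i|).$$
Now apply (3) with $\lambda=6(1+|i|/M)$. ∎

To reproduce a light tail exactly, the transmitter must be able to protect unlikely outputs more strongly than likely ones. We therefore give each index a codeword at every *protection level* $m=1,2,\dots$, and place different levels in disjoint cones.

**Lemma 2.** *For every $A>0$ there are points $a(i,m)\in\mathbb R^K$, finitely many in any bounded set, such that*
$$\|a(i,m)-a(j,l)\|\ge A\max\{m,g(|i-j|)\}\qquad(i\ne j),\tag{5}$$
$$\|a(i,m)\|\le CAm^3\Phi_g(M)(1+|i|/M)\qquad(M\ge2).\tag{6}$$

*Proof.* Take $a(i)=(a_1(i),\dots,a_K(i))$ from Lemma 1. Put $\rho(i)=1+\sum_ka_k(i)$ and
$$a^0(i,m)=m^2\big(\rho(i),\ a_2(i)+2m\rho(i),\ a_3(i),\dots,a_K(i)\big).$$
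At a fixed level $m$, this is an affine function of $a(i)$ whose inverse has Lipschitz constant at most $C_K/m$. Two points of that level are therefore at distance at least $c_Km\,g(|i-j|)$.

For levels $l<m$, use the linear functional $x\mapsto x_2-(2m-\frac12)x_1$, whose norm is at most $2m$. At $a^0(i,m)$ it is at least $m^2\rho(i)/2$. At $a^0(j,l)$ it is at most
$$-l^2(m-l)\rho(j)/2\le-lm\rho(j)/4.$$
The distance is thus at least
$$\tfrac18\big(m\rho(i)+l\rho(j)\big)\ge\tfrac18\max\{m,l,g(|i-j|)\}.$$
Multiplying all points by $CA$ gives (5). Lemma 1 and (3) give (6). Local finiteness follows from the first coordinate, since $\rho(i)\ge1+g(|i|)$. ∎

### B. Exact Synthesis

The scheme chooses a distribution on a dithered grid that gives the desired error law. It then applies the inverse of the channel's transition matrix to this distribution. Inverting a noise kernel is also the idea of probabilistic error cancellation [12], where the resulting weights are signed. Here they must remain positive.

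Let
$$\Delta=\min\{1/2,\ 1/(8q(0))\},\qquad \Pi(z)=\Delta\sum_{j\in\mathbb Z}q(z+j\Delta).$$
The function $\Pi$ has period $\Delta$ and mean one. Since $q$ has total variation $2q(0)$, we have $|\Pi-1|\le1/4$.

**Scheme 1.** Both ends know independent dithers $U_0,U_1$, uniform on $[0,\Delta)$. These define the grid $\theta_{2j+\nu}=j\Delta+U_\nu$, for $j\in\mathbb Z$ and $\nu\in\{0,1\}$.

*Receiver:*

- Finds the codeword $a(\hat\imath,\hat m)$ of Lemma 2 nearest to the channel output.
- Outputs $\hat s=\theta_{\hat\imath}/M$.

*Transmitter:*

- Forms $z_i=\theta_i-Ms$, $\Pi_\nu=\Pi(U_\nu-Ms)$, and the probability row vector
$$p_{2j+\nu}=\frac{1+\Pi_\nu-\Pi_{1-\nu}}{2\Pi_\nu}\,\Delta\,q(z_{2j+\nu}).\tag{7}$$
- Assigns the level $m_i=1+\lfloor g(|z_i|)\rfloor$ to index $i$, and sets $\mathsf T_{ij}=\Pr(\hat\imath=j\mid a(i,m_i)\text{ is sent})$.
- Draws $i$ from $\tilde p=\sum_{k\ge0}p(\mathsf I-\mathsf T)^k$ and sends $a(i,m_i)$.

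The matrix $\mathsf T$ depends on $s$, but only the transmitter uses it.

**Theorem 1 (Achievable).** *Let $\psi=g^2$ be a profile whose density $q$ has a finite third absolute moment. For a suitable $A=A(K,\psi)$ and every $M\ge2$, Scheme 1 is well defined and synthesizes $q$ at resolution $M$. For every real $s$,*
$$\mathbb E\big[\|a\|^2\mid s\big]\le C\,\Phi_g(M)^2(1+s^2).$$

*Proof.* *Positivity.* Fix $s,U_0,U_1$. Let $i\ne j$ and $d=|i-j|$. Then $|z_i-z_j|\le\Delta(d+1)\le d$, so subadditivity of $g$ gives $\psi(|z_j|)\le2\psi(|z_i|)+2\psi(d)$. The fraction in (7) lies in $[1/5,1]$. Hence
$$p_i\le5p_j\exp\{\psi(|z_i|)+2\psi(d)\}.$$
By (5), decoding $j$ when $i$ is sent requires $2\|n\|\ge A\max\{m_i,g(d)\}$. Since $\mathbb Ee^{\|n\|^2/4}=2^{K/2}$ and $m_i^2\ge\psi(|z_i|)$,
$$\mathsf T_{ij}\le2^{K/2}\exp\Big\{-\frac{A^2}{32}\big[\psi(|z_i|)+\psi(d)\big]\Big\}.$$
For $A^2\ge32$, these two bounds give
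$$\sum_ip_i\,|(\mathsf I-\mathsf T)_{ij}|=p_j\sum_{i\ne j}\mathsf T_{ji}+\sum_{i\ne j}p_i\mathsf T_{ij}\le12\cdot2^{K/2}p_j\sum_{d\ge1}e^{(2-A^2/32)\psi(d)}.$$
Because $\sum_de^{-\psi(d)}<\infty$, dominated convergence lets us fix $A$ so that the right side is at most $p_j/3$.

By induction, $|p(\mathsf I-\mathsf T)^k|\le3^{-k}p$ entrywise. The series for $\tilde p$ thus converges absolutely, and
$$\tfrac12p\le\tilde p\le\tfrac32p,\qquad \tilde p\,\mathsf T=p.$$
As $\mathsf T$ is stochastic, $\tilde p$ has total mass one.

*Exactness.* Given $s$ and the dithers, $\hat\imath$ has law $p$, and $M(\hat s-s)=z_{\hat\imath}$. Let $f\ge0$ be measurable. In $\sum_jp_{2j+\nu}f(z_{2j+\nu})$, averaging over $U_{1-\nu}$ replaces the fraction in (7) by $1/2$. Averaging over $U_\nu$ then gives $\frac12\int fq$. Summing over $\nu$ shows that $z_{\hat\imath}$ has density $q$.

*Power.* We have $|i|\le2|Ms+z_i|/\Delta+3$. From (6), the bound $\tilde p\le\frac32p$ and the preceding paragraph,
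$$\mathbb E\big[\|a\|^2\mid s\big]\le C\Phi_g(M)^2\,\mathbb E\big[(1+\psi(|Z|))^3(1+|s|+|Z|)^2\big].$$
Monotonicity and the finite third moment give $q(z)=O(|z|^{-4})$. Therefore $(1+\psi)^3q\le Cq^{0.9}=O(|z|^{-3.6})$, and the last expectation is at most $C(1+s^2)$. ∎

### C. Lower Bound

The next lemma shows that Lemma 1 is optimal up to a constant. A packing argument at one scale yields only one term of the sum in (4), whereas we need the whole sum.

**Lemma 3.** *If $M\ge2$ and $a(1),\dots,a(M)\in\mathbb R^K$ are $g$-separated, then*
$$\max_i\|a(i)\|\ge c_K\Phi_g(M).$$

*Proof.* Put $\bar k=\lfloor\log_2M\rfloor$. For $0\le k\le\bar k$, set
$$g_k=g(2^k),\qquad h_k=2^{-k}g_k,\qquad \eta_k=2^{-k/K}g_k.$$
Let $\mathcal V_k>0$ be the infimum, over all $g$-separated families of $2^k$ points, of the volume of their $g_k/8$-neighborhood. We derive a recursion for $\mathcal V_k$.

*Step 1: choice of scales.* Let $\varepsilon=1/(2K)$. Call $k$ a *peak* if $\eta_j\le2^{\varepsilon|j-k|}\eta_k$ for all $0\le j\le\bar k$.

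Given $j$, any $k$ that maximizes $\eta_k2^{-\varepsilon|j-k|}$ is a peak, by the triangle inequality. It also satisfies $\eta_j\le\eta_k2^{-\varepsilon|j-k|}$. Consequently,
$$\sum_j\eta_j\le C_K\sum_{k\text{ peak}}\eta_k.\tag{8}$$
For peaks $k<k'$, the ratio $\eta_{k'}/\eta_k$ lies between $2^{-\varepsilon(k'-k)}$ and $2^{\varepsilon(k'-k)}$. Since $1-1/K\ge1/K=2\varepsilon$,
$$g_{k'}\ge2^{\varepsilon(k'-k)}g_k,\qquad h_{k'}\le2^{-\varepsilon(k'-k)}h_k.\tag{9}$$

*Step 2: extension of the index.* Fix $l\le\bar k$ and any $g$-separated family of $2^l$ points. Let $d(x)$ be the distance from $x\in\mathbb R^K$ to the family, and let $\iota(x)$ be the least index of a nearest point. In the manner of Whitney's extension [13], let $F(x)$ be the mean of $\iota$ over the ball $B(x,d(x))$, with $F(a(i))=i$.

For $\tau\ge0$ and $x'\in B(x,d(x)+2\tau)$,
$$\|a(\iota(x'))-x\|\le d(x)+2\|x'-x\|\le3d(x)+4\tau.\tag{10}$$
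If $\|x-a(i)\|\le g_k/8$, then (10) with $\tau=0$ and separation give $|\iota-i|<2^k$ on the averaging ball. Hence
$$|F(x)-i|<2^k\qquad\text{whenever }\|x-a(i)\|\le g_k/8.\tag{11}$$
For $k=0$ the same argument gives $\iota=i$ on that ball, so $F$ is constant near each $a(i)$.

Elsewhere, move $x$ by a distance $\tau<d/2$, where $d=d(x)$. Both averaging balls contain $B(x,d-2\tau)$, lie in $B(x,d+2\tau)$, and have radius at most $d+\tau$. Their uniform laws are therefore within total variation distance $3K\tau/d$. On their union, (10) gives $|\iota-\iota(x)|\le g^{-1}(4d+4\tau)$.

Thus $F$ is locally Lipschitz, with $\|\nabla F\|\le6Kg^{-1}(4d)/d$ almost everywhere. As $g^{-1}(u)/u$ is nondecreasing,
$$\|\nabla F\|\le24K/h_k\qquad\text{a.e. on }\{d<g_k/4\}.\tag{12}$$

*Step 3: isoperimetry at one scale.* For $k\le l$, divide the indices into $2^{l-k}$ consecutive blocks of length $2^k$. For a block $\mathcal B$, let $\chi_{\mathcal B}:\mathbb R\to[0,1]$ equal one within distance $2^k$ of $\mathcal B$, vanish beyond distance $2^{k+1}$, and be linear in between. Each real number lies in at most five of the supports.

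Let $\zeta$ equal one on $[0,g_k/8]$, vanish on $[g_k/4,\infty)$, and be linear in between. The function $\varphi_{\mathcal B}=\chi_{\mathcal B}(F)\,\zeta(d)$ is Lipschitz and compactly supported. By (11), it equals one on the $g_k/8$-neighborhood of the points of $\mathcal B$, which has volume at least $\mathcal V_k$.

Apply the Sobolev inequality $\|\varphi\|_{L^{K/(K-1)}}\le\int\|\nabla\varphi\|$ to each $\varphi_{\mathcal B}$. Summing over blocks and multiplying by $g_k$ gives
$$2^lh_k\mathcal V_k^{1-1/K}\le5\int_{\{d<g_k/4\}}\Big(h_k\|\nabla F\|+8\cdot\mathbf 1\{d>g_k/8\}\Big)\,dx.\tag{13}$$

*Step 4: summation over scales.* Sum (13) over the peaks $k\le l$. At a point $x$, let $k_0$ be the least of these peaks with $d(x)<g_{k_0}/4$, if one exists. By (12) and (9), the gradient terms total at most
$$24K\sum_{k\ge k_0\text{ peak}}h_k/h_{k_0}\le C_K.$$
By (9), at most $2K+1$ peaks satisfy $4d(x)<g_k<8d(x)$, so the indicator terms are bounded too. The sum of the right sides of (13) is therefore at most
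$$C_K\operatorname{vol}\{d<g_l/4\}\le2^KC_K\operatorname{vol}\{d<g_l/8\}.$$
The last inequality follows by contracting each convex Voronoi cell by a factor of two about its codeword.

Take the infimum over the family and put $\mu_k=2^{-k}\mathcal V_k$. For every $l\le\bar k$ we obtain
$$\mu_l\ge G_l:=c_K\sum_{k\le l\text{ peak}}\eta_k\mu_k^{1-1/K}.$$
Set $G_{-1}=0$. At a peak $l$, we have $G_l-G_{l-1}\ge c_K\eta_lG_l^{1-1/K}$. Concavity of $u^{1/K}$ then gives $G_l^{1/K}-G_{l-1}^{1/K}\ge c_K\eta_l/K$. Summing and using (8) and (4), with new constants,
$$\mathcal V_{\bar k}^{1/K}\ge c_K2^{\bar k/K}\sum_{k\le\bar k}\eta_k\ge\tfrac12c_K\Phi_g(M).$$

Finally, let $r=\max_i\|a(i)\|$ for the original family. Then $2r\ge g(M-1)\ge g_{\bar k}/2$. The $g_{\bar k}/8$-neighborhood of the family lies in $B(0,3r/2)$, so $\mathcal V_{\bar k}^{1/K}\le C_Kr$. ∎

**Remark 1.** The lemma fails in the rate-matched case $K=1$. The points $a(i)=i$ are separated for $g(z)=z$, while (2) equals $M\ln M$.

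The next bound assumes only an average tail condition, which is much weaker than exact synthesis.

**Theorem 2 (Lower bound).** *Let $\psi=g^2$ be a profile and let $M\ge M_0$. If a code satisfies*
$$\mathbb E\exp\psi(M|\hat s-s|)\le2\qquad\text{for }s\sim\mathcal N(0,1),$$
*then $\mathrm{SNR}\ge c\,\Phi_g(M)^2$.*

*Proof.* Call $(s,\Omega)$ *good* if
$$\|\mathcal E(s,\Omega)\|^2\le4K\,\mathrm{SNR}\qquad\text{and}\qquad\mathbb E\big[e^{\psi(M|\hat s-s|)}\mid s,\Omega\big]\le8.$$
By Markov's inequality, this event has probability at least $1/2$. Fix a value of $\Omega$ for which the good inputs have Gaussian measure at least $1/2$, and hence Lebesgue measure greater than one.

Let $s,s'$ be good, with codewords $a,a'$ and channel output densities $f,f'$. Every estimate is at least $|s-s'|/2$ away from one of the two inputs. Since $\int\sqrt{ff'}=e^{-\|a-a'\|^2/8}$, the Cauchy–Schwarz inequality gives
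$$e^{\psi(M|s-s'|/2)/2}\,e^{-\|a-a'\|^2/8}\le\int\sqrt{fe^{\psi(M|\hat s-s|)}}\sqrt{f'e^{\psi(M|\hat s-s'|)}}\le8.$$
Choose $z_0\ge1$ with $\psi(z_0)\ge6$. Because $8\ln8<18$, it follows that
$$\|a-a'\|\ge g(M|s-s'|/2)\qquad\text{whenever }|s-s'|\ge2z_0/M.\tag{14}$$

Greedy selection gives $M'=\lceil M/(4z_0)\rceil$ good inputs at mutual distances at least $2z_0/M$. List them in increasing order. By (14), their codewords are $g$-separated. For $M\ge M_0:=8z_0$, Lemma 3 and (3) give
$$2\sqrt{K\,\mathrm{SNR}}\ge c_K\Phi_g(M')\ge c_K\Phi_g(M)/(20z_0).\qquad∎$$

**Corollary 1.** *Under the assumptions of Theorem 1, for $M\ge M_0$,*
$$\mathrm{SNR}_q(M)\asymp\Phi_g(M)^2.$$
*In particular, $q$ can be synthesized at high SNR with an SDR within a constant factor of Shannon's bound if and only if*
$$\int_1^\infty\sqrt{\psi(z)}\,z^{-1-1/K}\,dz<\infty.$$

*Proof.* Theorem 1 gives the upper bound. Since $q(z)=O(|z|^{-4})$, we have $\int\sqrt q<\infty$. Dominated convergence then gives $\mathbb Ee^{\vartheta\psi(|Z|)}\le2$ for some $\vartheta>0$. Apply Theorem 2 to the profile $\vartheta\psi$, which multiplies (2) by $\sqrt\vartheta$. The last assertion follows from $\mathrm{SDR}\asymp M^2$. ∎

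For $\psi(z)=z^\gamma$, evaluating (2) gives
$$\Phi_g(M)^2\asymp\begin{cases}M^{2/K},&0<\gamma<2/K,\\ M^{2/K}\ln^2M,&\gamma=2/K,\\ M^\gamma,&2/K<\gamma\le2.\end{cases}\tag{15}$$
Together with Proposition 1, this proves the table in Section I.

## IV. Control via Low-Delay JSCC with Tail Guarantees

Scheme 1 can be placed directly in the loop of [1]. Apply it, with fresh randomness at each time, to $(\alpha e_{t-1}+\xi_t)/\sqrt{2\Sigma}$, and add the rescaled output to the controller's prediction. The control errors are then i.i.d. copies of $\sqrt{2\Sigma}\,Z/M$, independent of the plant noises. If $\mathrm{SDR}\ge2\alpha^2$, the input has second moment at most one, so an SNR of order $\Phi_g(M)^2$ suffices. The closed loop is then exactly a linear system driven by the chosen noise.

When only a bound on the tail is required, no dither is needed, and the cost and the tail can be specified separately. For $N>0$ and $M\ge2$, consider the requirements
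$$\mathbb Ee_t^2\le\Sigma/N^2,\qquad\mathbb E\exp\psi\big(M|e_t|/\sqrt\Sigma\big)\le2,\qquad t\ge0.\tag{16}$$
By rescaling the state, we take $\Sigma=1$ in the scheme and the proofs below.

Choose $\kappa\in(0,1/2]$ with $\psi(\kappa)\le\frac12\ln2$. Choose $A$, depending only on $K$, so that
$$\mathbb E(2\|n\|/A)^{4K}\le\tfrac14,\qquad\mathbb Ee^{16\|n\|^2/A^2}\le\sqrt2.$$
Set $H=\max\{\alpha,N,M\}$ and $\delta=\kappa/H$. Let $a(\cdot)$ be the map of Lemma 1 for the gauge
$$\tilde g(z)=A\big[z^{1/(2K)}+g(M\delta z)\big].$$
The first term controls the mean square and the second controls the tail.

**Scheme 2.** Both ends know the prediction $\bar x_t=(1-\alpha/L)u_{t-1}$.

*Observer/Transmitter:* At time $t$

- Forms $s_t=\hat x_t-\bar x_t$.
- Sends $a(i_t)$, where $i_t$ is the integer nearest to $s_t/\delta$.

*Controller/Receiver:* At time $t$

- Finds the codeword $a(\hat\imath_t)$ nearest to $b_t$.
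- Applies $u_t=-L(\bar x_t+\delta\hat\imath_t)$.

**Theorem 3 (Achievable).** *For every profile $\psi=g^2$ and all $\alpha>1$, $N>0$ and $M\ge2$, Scheme 2 meets (16). It obeys the power constraint whenever*
$$\mathrm{SNR}\ge C\big[(\alpha^2+N^2)^{1/K}+\Phi_g(M)^2\big].$$

*Proof.* We have $e_t=s_t-\delta\hat\imath_t$ and $s_t=\alpha e_{t-1}+\xi_t$, with $e_{-1}=0$. Put $d_t=|\hat\imath_t-i_t|$. Whatever the value of $s_t$,
$$|e_t|\le\delta\max\{1,2d_t\},\qquad\tilde g(d_t)\le2\|n_t\|.$$
The first term of $\tilde g$ gives $d_t\le(2\|n_t\|/A)^{2K}$. Hence $\mathbb Ee_t^2\le2\delta^2\le H^{-2}$. The second term gives
$$\psi(M|e_t|)\le\psi(\kappa)+4g(M\delta d_t)^2\le\tfrac12\ln2+16\|n_t\|^2/A^2.$$
These bounds prove (16). They also give $\mathbb Es_t^2\le\alpha^2H^{-2}+1\le2$.

Since $\delta|i_t|\le|s_t|+1$, Lemma 1 yields $\mathbb E\|a_t\|^2\le C_K\Phi_{\tilde g}(1/\delta)^2$. Splitting the integral of the second term of $\tilde g$ at $z=1/(M\delta)$ gives
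$$\Phi_{\tilde g}(1/\delta)\le A\big[K(2+g(1))\,\delta^{-1/K}+\Phi_g(M)\big].$$
Finally, $\delta^{-2/K}\le C[(\alpha^2+N^2)^{1/K}+M^{2/K}]$, and $M^{2/K}\le C\Phi_g(M)^2$ by (3). ∎

**Theorem 4 (Lower bound).** *Let $\psi=g^2$ be a profile, and let $\alpha>1$, $N>0$ and $M\ge M_0$. Every causal scheme that meets (16) has*
$$\mathrm{SNR}\ge c\big[(\alpha^2+N^2)^{1/K}+\Phi_g(M)^2\big].$$
*This holds even with unlimited memory, shared randomness, and feedback of all past output blocks.*

*Proof.* Fix $t$. Let $\Omega_t$ consist of the earlier innovations, the earlier channel noises, and the scheme's randomness $\Omega$. It is independent of $(\xi_t,n_t)$ and determines all past signals available to either end. The input $a_t$ is a function of $(\xi_t,\Omega_t)$. Moreover, $e_t=\xi_t-\hat s$, where
$$\hat s=-u_t/L-\alpha\hat x_{t-1}-u_{t-1}$$
is a function of $(b_t,\Omega_t)$. This is a code for the Gaussian sample $\xi_t$. The tail requirement alone therefore gives, by Theorem 2,
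$$\mathrm{SNR}\ge c\,\Phi_g(M)^2.\tag{17}$$

The other term is the known information-theoretic bound [1, Thm. 2], [14], whose argument we recall. Let
$$D_t=(2\pi e)^{-1}\exp\{2h(\hat x_t\mid b_0,\dots,b_t,\Omega)\},\qquad D_{-1}=0,$$
where $h$ is differential entropy. One block carries at most $\frac K2\ln(1+\mathrm{SNR})$ nats. The conditional entropy power inequality thus gives
$$(1+\mathrm{SNR})^KD_t\ge\alpha^2D_{t-1}+1.$$
Also $D_t\le\mathbb Ee_t^2\le N^{-2}$. Taking suprema over $t$ yields $(1+\mathrm{SNR})^K\ge\alpha^2+N^2$. By (17) and (3), $1+\mathrm{SNR}\le C\,\mathrm{SNR}$, and the two bounds combine. ∎

Theorems 3 and 4 match, with constants independent of the plant, the cost weights and both targets. Up to these constants, the power needed for the quadratic cost and the power needed for the tail add. We next apply the result to the state itself.

**Corollary 2.** *Let $V=0$, $W=1$ and $0<\gamma\le2$. Fix a sufficiently large $B$, with a threshold depending only on $\gamma$. As $\alpha\to\infty$, the least SNR at which a causal scheme can ensure*
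$$\sup_t\mathbb E\exp\big(|x_t/B|^\gamma\big)\le2$$
*has order*
$$\alpha^{2/K}\quad(\gamma<2/K),\qquad\alpha^{2/K}\ln^2\alpha\quad(\gamma=2/K),\qquad\alpha^\gamma\quad(\gamma>2/K),$$
*with constants depending on $K$, $\gamma$ and $B$.*

*Proof.* The requirement does not involve the cost weights, so take $R=0$. Then $L=\alpha$, $\Sigma=1$, and $x_{t+1}=\alpha e_t+w_t$, with $w_t$ independent of $e_t$.

For achievability, use Theorem 3 with $\psi(z)=z^\gamma$ and $M=N=\alpha$. For $B\ge2$, independence and Jensen's inequality give
$$\mathbb Ee^{|x_{t+1}/B|^\gamma}\le2^{(2/B)^\gamma}\,\mathbb Ee^{|2w_t/B|^\gamma}.$$
This is at most $2$ for large $B$, as is the corresponding moment of $x_0$.

Conversely, given $e_t$, we have $|x_{t+1}|\ge\alpha|e_t|$ with probability at least $1/2$. The requirement thus implies $\mathbb Ee^{|\alpha e_t/B|^\gamma}\le4$. By Jensen's inequality, the tail condition in (16) holds with $M=2^{-1/\gamma}\alpha/B$. Now use (17) and (15). ∎

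**Remark 2.** Take $K=2$, the rate-mismatched case treated in [1], and large $\alpha$. Keeping the variance of the state at the scale of the disturbance takes an SNR of order $\alpha$. Keeping an exponential tail at that scale takes $\alpha\ln^2\alpha$. Keeping a Gaussian tail takes $\alpha^2$, the same order that repetition needs.

## V. Discussion and Future Research

The gain of nonlinear bandwidth expansion over repetition is paid for in the tail of the effective noise, and (2) gives the price up to constants. Additional channel uses stop improving the order once $K>2/\gamma$. For Laplace noise, a second use raises the order of the SDR from $\mathrm{SNR}$ to $\mathrm{SNR}^2/\ln^4\mathrm{SNR}$. A third removes the logarithm, and any further fixed number affects only the constant.

Apart from Proposition 1, the results are order statements for fixed $K$ and $\psi$. The constants are not optimized, and we make no claim of improving on the spirals of [1] at moderate SNR. The sharp constant at the critical shape $\gamma=2/K$ remains open.

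Scheme 1 uses two shared real dithers and an infinite series, and we have not studied its computational cost. We also do not know whether exact synthesis at the same order is possible without shared randomness. Finally, vector plants lead to constellations indexed by $\mathbb Z^d$, for which an analogue of Lemma 3 would be needed.

## References

[1] A. Khina, G. M. Pettersson, V. Kostina and B. Hassibi, "Multi-rate control over AWGN channels via analog joint source–channel coding," arXiv:1609.07715, 2016.

[2] C. E. Shannon, "Communication in the presence of noise," *Proc. IRE*, 1949.

[3] V. A. Kotel'nikov, *The Theory of Optimum Noise Immunity*. McGraw-Hill, 1959.

[4] B. Han, V. Kostina, B. Hassibi and O. Sabag, "Coded Kalman filtering over MIMO Gaussian channels with feedback," arXiv:2406.17196, 2024.

[5] M. Taherzadeh and A. K. Khandani, "Robust joint source-channel coding for delay-limited applications," arXiv:0805.4023, 2008.

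[6] N. Merhav, "On optimum parameter modulation–estimation from a large deviations perspective," *IEEE Trans. Inf. Theory*, 2012.

[7] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, 2006.

[8] M. Hegazy and C. T. Li, "Randomized quantization with exact error distribution," *Proc. IEEE Inf. Theory Workshop*, 2022.

[9] F. Haddadpour, M. H. Yassaee, S. Beigi, A. Gohari and M. R. Aref, "Simulation of a channel with another channel," *IEEE Trans. Inf. Theory*, 2017.

[10] A. Oufkir and M. Berta, "Channel dichotomies," arXiv:2610.41858, 2026.

[11] A. S. Besicovitch and I. J. Schoenberg, "On Jordan arcs and Lipschitz classes of functions defined on them," *Acta Math.*, vol. 106, 1961.

[12] K. Temme, S. Bravyi and J. M. Gambetta, "Error mitigation for short-depth quantum circuits," *Phys. Rev. Lett.*, 2017.

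[13] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Trans. Amer. Math. Soc.*, 1934.

[14] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, 2019.
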